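\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}

\title[Learning from expert demonstrations: a short proof]{Learning to stabilize feedback linearizable systems from expert demonstrations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sultangazin, Pannocchi, Fraile, and Tabuada showed how to locally stabilize a feedback linearizable system with $n$ states using $n+1$ sufficiently long recordings of convergent expert solutions, provided these stay in the domain of linearization and remain affinely independent in the linearizing coordinates. In this paper, we give a short proof of their theorem that quotes no result from stability theory. The coefficients that express the state in terms of the demonstrations are constant while the recordings are replayed, and their norm is at least halved at each restart. The same argument handles more than $n+1$ demonstrations, when an affinely spanning subset is held fixed during each replay. Combined with a standard cascade estimate, it also recovers their extension to systems linearizable through an embedding, under the same conditions on the auxiliary dynamics.
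\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
It is often easier to show a system how to behave than to specify that behaviour. A demonstration, however, ends after a finite time, while the controller learned from it has to keep working. Sultangazin, Pannocchi, Fraile, and Tabuada \cite{SPFT} address this for feedback linearizable systems. Their controller expresses the linearized state in terms of $n+1$ demonstrations, applies the matching combination of the expert's inputs, and restarts the demonstrations when they run out. Their main result \cite[Theorem 3.4]{SPFT} says that, for convergent demonstrations along which this controller is well defined, a sufficient length guarantees uniform asymptotic stability. Our aim is to read this guarantee directly off the controller.

\subsection{Related work}
The only earlier argument we know is the one in \cite{SPFT}.\footnote{Our comparisons and numbering refer to the arXiv text. We have not consulted the text of the journal version \cite{SPFTj}.} It rewrites the closed loop as a \emph{sampled-data system}, integrates it to obtain a monodromy matrix, and expresses that matrix through the data. The matrix is bounded by means of a factorization lemma for $\mathcal{KL}$ functions, an extreme value argument, and a Frobenius norm estimate. Three quoted results then carry stability to the discrete-time system, from there to continuous time, and finally to the original coordinates. With more than $n+1$ demonstrations, a theorem on switched systems is used as well.

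We owe to \cite{SPFT} the controller and the observation that its coefficients are constant between restarts. That observation, equation (16) there, serves to set up the sampled-data system. We reprove it in one line. The passage from the state to the coefficients is the classical \emph{variation of constants}, and for $n+1$ demonstrations the decay mechanism is the elementary one behind Floquet theory.

\emph{Lyapunov functions built from stored trajectories} are used for discrete-time linear systems by Rosolia, Zhang, and Borrelli \cite{RZB}, who interpolate recorded costs with convex weights. For the same class of systems, Blanchini et al.\ \cite{BDFPS} obtain stabilizing feedback from an expert's open-loop input.

\subsection{Contributions}
We use the norm of the controller's own coefficient vector as a Lyapunov function. The proof rests on two facts:
\begin{itemize}
\item between restarts the norm is constant, because the state and the demonstrations obey the same linear equation;
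\item at a restart it is at least halved, because long demonstrations end near the origin.
\end{itemize}
These give a continuous-time estimate from any initial time, so the sampled-data system, the monodromy matrix, the $\mathcal{KL}$ estimates, and the quoted results all become unnecessary. The complete proof of \cite[Theorem 3.4]{SPFT} is in Section \ref{sec:main}. It uses only calculus and the existence and uniqueness of solutions of differential equations.

The remaining sections are extensions. Section \ref{sec:more} treats more than $n+1$ demonstrations, with an affinely spanning subset held fixed between restarts. This includes the switched closed loop analysed in \cite[Theorem 4.1]{SPFT}, as well as a least-squares controller that needs no triangulation. Section \ref{sec:embedding} recovers \cite[Theorem 5.1]{SPFT}, on systems linearizable through an embedding, under its Hurwitz and input-to-state stability conditions.

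\section{Problem Statement and Preliminaries}

\subsection{Notations and basic definitions}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $y(t^-)$ for a left limit. Solutions of differential equations are continuous and piecewise continuously differentiable. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning \cite{Khalil}. The origin of a time-varying system is \emph{uniformly asymptotically stable} if, for some $c>0$ and $\beta\in\mathcal{KL}$, every solution with $t_0\ge0$ and $\|x(t_0)\|<c$ exists for all $t\ge t_0$ and satisfies:
\begin{equation*}
\|x(t)\|\le\beta(\|x(t_0)\|,t-t_0).
\end{equation*}
It is \emph{uniformly exponentially stable} if one can take $\beta(\rho,\tau)=Ke^{-\lambda\tau}\rho$ with $K,\lambda>0$. Both notions are local.

\subsection{Problem Statement}
The plant is:
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R,
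\end{equation}
with $f,g$ smooth and $f(0)=0$. The expert is a smooth asymptotically stabilizing feedback $k$ with $k(0)=0$. By \emph{expert solutions} we mean solutions $(x^i,u^i)$, $i=1,\dots,M$, of \eqref{eq:plant} with $u^i=k(x^i)$ that start in the expert's region of attraction, so that:
\begin{equation}\label{eq:converge}
x^i(t)\to0\quad\text{as }t\to\infty.
\end{equation}
The \emph{demonstrations of length $T$} are their restrictions to $[0,T]$. We want to show that the controller built from them is stabilizing when $T$ is large.

\begin{remark}
Condition \eqref{eq:converge} is also part of the setting of \cite{SPFT}, where it enters as inequality (20). It cannot be dropped. For $\dot x=u$ and $k(x)=x^3-x$, the constant solutions $0$ and $1$ would produce the learned controller $u=0$.
\end{remark}

\section{Stabilization from $n+1$ expert demonstrations}\label{sec:main}

In this section $M=n+1$. We recall the controller of \cite{SPFT} and then prove that it is stabilizing.

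\subsection{Feedback linearization}
For a smooth $h:\R^n\to\R$ with $h(0)=0$, and with $L_f,L_g$ denoting Lie derivatives, put:
\begin{equation}\label{eq:Phi}
\Phi=(h,\ L_fh,\ \dots,\ L_f^{n-1}h)^\top.
\end{equation}
Since $f(0)=0$, we have $\Phi(0)=0$. The plant is \emph{feedback linearizable} on an open set $U\ni0$ if $h$ can be chosen so that $\Phi$ is a diffeomorphism from $U$ onto $\Phi(U)$ and, on $U$, the functions $L_gL_f^jh$ vanish for $j\le n-2$ while $L_gL_f^{n-1}h$ has no zeros. The change of state and input:
\begin{equation}\label{eq:change}
z=\Phi(x),\qquad v=L_f^nh(x)+L_gL_f^{n-1}h(x)\,u,
\end{equation}
is then invertible for $x\in U$, where it turns \eqref{eq:plant} into a chain of $n$ integrators:
\begin{equation}\label{eq:linear}
\dot z=Az+Bv.
\end{equation}

\subsection{Expert demonstrations}
Let $(z^i,v^i)$ be the image of $(x^i,u^i)$ under \eqref{eq:change}, and form the matrix functions:
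\begin{equation}\label{eq:ZV}
\begin{aligned}
Z&=[\,z^2-z^1\mid\cdots\mid z^{n+1}-z^1\,],\\
V&=[\,v^2-v^1\mid\cdots\mid v^{n+1}-v^1\,].
\end{aligned}
\end{equation}
The points $z^i(t)$ are affinely independent exactly when $Z(t)$ is invertible. While the demonstrations lie in $U$, each of them solves \eqref{eq:linear}, and therefore:
\begin{equation}\label{eq:data}
\dot Z=AZ+BV.
\end{equation}

\subsection{Constructing the learned controller}
Write each $t\ge0$ as $t=pT+s$ with $p$ an integer and $0\le s<T$. We call the intervals $[pT,(p+1)T)$ \emph{periods} and the times $T,2T,\dots$ \emph{restarts}. The learned controller \cite[(15)]{SPFT} is:
\begin{equation}\label{eq:controller}
v(t)=V(s)\zeta(t),\qquad \zeta(t)=Z^{-1}(s)z(t),
\end{equation}
with $u$ recovered from \eqref{eq:change}. The closed loop \eqref{eq:linear}, \eqref{eq:controller} is linear with piecewise continuous coefficients, so its solutions are unique and exist for all future times.

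\subsection{Stability of the learned controller}

\begin{lemma}\label{lem:halving}
Let $Z,V$ be smooth and satisfy \eqref{eq:data} on $[0,T]$, with $Z$ invertible there. If $\|Z^{-1}(0)Z(T)\|\le\frac12$, then there is $C\ge1$ such that all solutions of \eqref{eq:linear}, \eqref{eq:controller} satisfy:
\begin{equation}\label{eq:decay}
\|z(t)\|\le C\,2^{-(t-t_0)/T}\|z(t_0)\|,\qquad t\ge t_0\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Within a period, differentiating $z=Z\zeta$ gives:
\begin{equation}\label{eq:constant}
Z\dot\zeta=\dot z-\dot Z\zeta=(Az+Bv)-(AZ+BV)\zeta=0,
\end{equation}
so $\zeta$ is constant. At a restart $z$ is continuous, so $Z(0)\zeta(pT)=Z(T)\zeta(pT^-)$ and $\|\zeta\|$ is at least halved. The interval $(t_0,t]$ contains at least $(t-t_0)/T-1$ restarts. Hence \eqref{eq:decay} holds with $C=2\max_{[0,T]}\|Z\|\cdot\max_{[0,T]}\|Z^{-1}\|$.
\end{proof}

We can now prove \cite[Theorem 3.4]{SPFT}.

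\begin{theorem}\label{th:main}
Let \eqref{eq:plant} be feedback linearizable on an open set $U\ni0$, and fix $n+1$ expert solutions. There is $\tilde T>0$ with the following property. Suppose that $T\ge\tilde T$ and that, for all $t\in[0,T]$, the points $x^i(t)$ lie in $U$ and the points $\Phi(x^i(t))$ are affinely independent. Then the origin of \eqref{eq:plant} under the controller \eqref{eq:change}, \eqref{eq:controller} is uniformly exponentially stable, and in particular uniformly asymptotically stable.
\end{theorem}

\begin{proof}
We may assume that $Z(0)$ is invertible, since otherwise there is nothing to prove. By \eqref{eq:converge} and the continuity of $\Phi$, we have $Z(t)\to0$. Choose $\tilde T$ so that $\|Z^{-1}(0)Z(T)\|\le\frac12$ for all $T\ge\tilde T$. For $T$ as in the statement, Lemma \ref{lem:halving} gives \eqref{eq:decay}.

The maps $\Phi$ and $\Phi^{-1}$ are smooth and fix the origin. Hence there are $\delta>0$ and $L\ge1$ such that the ball $\|y\|\le\delta$ lies in $U\cap\Phi(U)$, and $\|\Phi(y)\|,\|\Phi^{-1}(y)\|\le L\|y\|$ on it. If $\|x(t_0)\|<\delta/(CL)$, then \eqref{eq:decay} keeps the solution $z$ starting from $\Phi(x(t_0))$ in this ball. Thus $x=\Phi^{-1}(z)$ is the closed-loop solution of \eqref{eq:plant} for all $t\ge t_0$, and:
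\begin{equation*}
\|x(t)\|\le CL^2\,2^{-(t-t_0)/T}\|x(t_0)\|.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
In Lemma \ref{lem:halving}, the coefficients may be measured in any norm and $\frac12$ may be replaced by any $q\in(0,1)$. Only the constant and the rate change. For the norm $\zeta\mapsto\|Z(0)\zeta\|$, the hypothesis becomes $\|Z(T)Z^{-1}(0)\|<1$, which is the test for choosing $T$ in \cite[Remark 3.5]{SPFT}.
\end{remark}

\begin{remark}
The proof uses no property of the expert other than \eqref{eq:converge}, and no property of the pair $(A,B)$. It therefore applies unchanged to feedback linearizable plants with several inputs.
\end{remark}

\section{Stabilization from more than $n+1$ expert demonstrations}\label{sec:more}

We now take $M\ge n+1$ and let the demonstrations in use change at each restart.

\subsection{Constructing the learned controller}
Let $\mathcal P$ be a nonempty family of subsets of $\{1,\dots,M\}$, each with at least $n+1$ elements. For $\I\in\mathcal P$, form $Z_\I$ and $V_\I$ as in \eqref{eq:ZV}, subtracting the first demonstration indexed by $\I$ from the others. These matrices again satisfy \eqref{eq:data}. The points $z^i(t)$, $i\in\I$, affinely span $\R^n$ exactly when $Z_\I(t)$ has rank $n$. In that case $Z_\I^\dagger=Z_\I^\top(Z_\I Z_\I^\top)^{-1}$ is a right inverse of $Z_\I$, and it is the inverse if $|\I|=n+1$. For the $p$th period, select any $\I_p\in\mathcal P$, possibly depending on the state when the period is entered, and apply:
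\begin{equation}\label{eq:controllerM}
v(t)=V_{\I_p}(s)\zeta(t),\qquad\zeta(t)=Z_{\I_p}^\dagger(s)z(t).
\end{equation}

\subsection{Stability of the learned controller}

\begin{theorem}\label{th:more}
Let \eqref{eq:plant} be feedback linearizable on an open set $U\ni0$, and fix $M$ expert solutions and a family $\mathcal P$. There is $\tilde T>0$ with the following property. Suppose that $T\ge\tilde T$ and that, for all $t\in[0,T]$, the points $x^i(t)$ lie in $U$ and every $Z_\I(t)$, $\I\in\mathcal P$, has rank $n$. Then the origin of \eqref{eq:plant} under \eqref{eq:change}, \eqref{eq:controllerM} is uniformly exponentially stable, with constants independent of the sequence $(\I_p)$.
\end{theorem}

\begin{proof}
We may assume that every $Z_\I(0)$ has rank $n$. Since $\mathcal P$ is finite and $Z_\I(t)\to0$, there is $\tilde T$ such that $\|Z_\J^\dagger(0)Z_\I(T)\|\le\frac12$ for all $\I,\J\in\mathcal P$ and $T\ge\tilde T$.

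In a period that uses $\I$ we have $z=Z_\I\zeta$, so \eqref{eq:constant} gives $Z_\I\dot\zeta=0$. As $\zeta$ lies in the range of $Z_\I^\top$, it is orthogonal to $\dot\zeta$, and $\|\zeta\|$ is constant. At a restart from $\I$ to $\J$ we have $\zeta(pT)=Z_\J^\dagger(0)Z_\I(T)\zeta(pT^-)$, so $\|\zeta\|$ is at least halved. Counting restarts gives \eqref{eq:decay} with $C=2\max\|Z_\I(s)\|\cdot\max\|Z_\I^\dagger(s)\|$, both maxima being over $\I\in\mathcal P$ and $s\in[0,T]$. The last paragraph of the proof of Theorem \ref{th:main} now applies verbatim.
\end{proof}

\begin{remark}
Let $\mathcal P$ consist of the vertex sets of a triangulation of the points $z^i(0)$, and let $\I_p$ be the set assigned to $z(pT)$. Each $Z_\I$ is then square and $\zeta$ is constant in each period. The closed loop is equation (29) of \cite{SPFT}, which is the system analysed in the proof of \cite[Theorem 4.1]{SPFT}.

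Two points about that theorem deserve mention. First, its printed hypothesis, affine independence of all $M$ points, forces $M=n+1$. We read it simplex by simplex, as the definition of the controller requires. Second, the feedback (26) of \cite{SPFT} looks up the simplex at every instant, but it is analysed under the identity (27), which makes it equivalent to holding the simplex for a whole period. Theorem \ref{th:more} covers it under the same identity. We make no claim about solutions that violate this identity by changing simplex within a period.
\end{remark}

\begin{remark}
If the only member of $\mathcal P$ is $\I=\{1,\dots,M\}$, the gain $V_\I Z_\I^\top(Z_\I Z_\I^\top)^{-1}$ is the least-squares fit of the input differences to the state differences. Gains of this form are familiar from covariance steering \cite{CGP}. With this choice, no simplex has to stay nondegenerate. The rank condition asks only that the $M$ points together affinely span $\R^n$ at each time in $[0,T]$.
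\end{remark}

\section{Stabilization of systems linearizable through an embedding}\label{sec:embedding}

Lemma \ref{lem:halving} also applies to the larger class of plants considered in \cite[Section 5]{SPFT}.

\subsection{Embedding technique}
We recall the embedding used there. Keep $\Phi$ as in \eqref{eq:Phi}, but drop the conditions on $L_gL_f^jh$. Given $w\in\R^{n-1}$, let $A_\xi$ be the companion matrix with ones on the superdiagonal and last row $-w^\top$, and put:
\begin{equation*}
G=(L_gh,\ \dots,\ L_gL_f^{n-2}h)^\top,\qquad r=L_gL_f^{n-1}h+w^\top G.
\end{equation*}
Add a state $\xi\in\R^{n-1}$ and replace \eqref{eq:change} by:\footnote{The sign of the $\xi$ term in $v$ agrees with the ball-and-beam example of \cite{SPFT}. The general formula printed there has the opposite sign.}
\begin{equation}\label{eq:embedding}
\begin{gathered}
\dot\xi=A_\xi\xi-G(x)u,\qquad z=\Phi(x)+\begin{bmatrix}\xi\\-w^\top\xi\end{bmatrix},\\
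v=L_f^nh(x)-w^\top A_\xi\xi+r(x)u.
\end{gathered}
\end{equation}
On differentiating $z$, the terms in $u$ cancel in the first $n-1$ components, and we obtain \eqref{eq:linear}. The plant is \emph{linearizable through an embedding} on an open set $U\ni0$ if $\Phi$ is a diffeomorphism on $U$ and $r$ has no zeros there. Then $(z,\xi)$ are coordinates on $U\times\R^{n-1}$, and the equation for $\xi$ can be regarded as a system with input $(z,v)$. It is \emph{input-to-state stable} if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$, its solutions satisfy:
\begin{equation}\label{eq:iss}
\|\xi(t)\|\le\beta(\|\xi(t_0)\|,t-t_0)+\gamma\Big(\sup_{[t_0,t]}\|(z,v)\|\Big),\qquad t\ge t_0.
\end{equation}

\subsection{Stability of the learned controller}
Each expert solution, together with a fixed initial value $\xi^i(0)$, determines $(\xi^i,z^i,v^i)$ through \eqref{eq:embedding}. We define $Z,V$ by \eqref{eq:ZV} and use the controller \eqref{eq:controller}.

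\begin{theorem}
Let \eqref{eq:plant} be linearizable through an embedding on $U$, with $A_\xi$ Hurwitz and \eqref{eq:iss} satisfied, and fix $n+1$ expert solutions. There is $\tilde T>0$ with the following property. Suppose that $T\ge\tilde T$ and that, for all $t\in[0,T]$, the points $x^i(t)$ lie in $U$ and the points $z^i(t)$ are affinely independent. Then the origin $(x,\xi)=0$ of the closed loop \eqref{eq:plant}, \eqref{eq:controller}, \eqref{eq:embedding} is uniformly asymptotically stable.
\end{theorem}

\begin{proof}
We have $G(x^i)k(x^i)\to0$ and $A_\xi$ is Hurwitz, so $\xi^i\to0$ by variation of constants. Hence $Z(t)\to0$, and we choose $\tilde T$ as in Theorem \ref{th:main}. Put $\rho=\|(z,\xi)(t_0)\|$. Since $VZ^{-1}$ is bounded on $[0,T]$, Lemma \ref{lem:halving} gives a constant $C'$ such that:
\begin{equation*}
\|(z,v)(t_0+\tau)\|\le C'2^{-\tau/T}\rho,\qquad\tau\ge0.
\end{equation*}

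The rest is the standard cascade argument (cf.\ \cite[Lemma 4.7]{Khalil}). By \eqref{eq:iss}, we have $\|\xi\|\le\alpha(\rho):=\beta(\rho,0)+\gamma(C'\rho)$ as long as the solution exists. For small $\rho$, the solution therefore stays in a compact subset of the coordinate domain and exists for all future times. Applying \eqref{eq:iss} again from time $t_0+\tau/2$ yields:
\begin{equation*}
\|\xi(t_0+\tau)\|\le\beta(\alpha(\rho),\tau/2)+\gamma\big(C'2^{-\tau/(2T)}\rho\big).
\end{equation*}
Both displayed bounds are of class $\mathcal{KL}$ in $(\rho,\tau)$. They give such a bound for $(x,\xi)$, because the change of coordinates and its inverse fix the origin and are Lipschitz near it.
\end{proof}

\end{document}
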